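# Self-Concordant Barriers for Separable Convex Functions in Finite and Infinite Dimensions

Claude

*Autonomous unpublished manuscript*

The optimal parameter of a self-concordant barrier is determined, up to absolute constants, for the epigraph of every continuous real-valued convex function of the form $\sum\psi_i(x_i)$ on $\mathbb R^n$ or on a Banach space with a basis. This characterizes the functions of that form which admit such a barrier, and shows that the optimal parameter for the unit ball of $\ell_p^n$ has order $1+n|1-2/p|^3$. The lower bounds follow from an invariance principle valid for all finite convex functions on $\mathbb R^n$.

*Keywords:* self-concordant barrier, universal barrier, separable convex function, $p$-norm cone, Lindeberg method

*2020 Mathematics Subject Classification:* 52A41, 90C51, 46G05, 46B20

## 1. Introduction

In [1], Borwein and Vanderwerff constructed barriers of Legendre type on all open convex subsets of Banach spaces with suitably smooth and rotund norms. They also examined the universal barrier of Nesterov and Nemirovskii [12], and observed that the need for Haar measure confines their argument to finite dimensions. Self-concordance was set aside there. We ask which convex sets have self-concordant barriers when the dimension is infinite, and how good these barriers can be when it is large. Both questions are answered here for epigraphs of separable functions.

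Let $\Omega$ be a nonempty open convex subset of a real Banach space $E$. A continuous convex function $F$ on $\Omega$ is *self-concordant* if it is $C^3$ on each finite dimensional affine section of $\Omega$ and
$$|F'''(z)[h,h,h]|\le 2F''(z)[h,h]^{3/2}.$$
Following [12], we call it a *$\nu$-barrier* if, in addition, it tends to $\infty$ at each boundary point of $\Omega$ and $F'(z)[h]^2\le\nu F''(z)[h,h]$. The *optimal parameter* $\nu(\Omega)$ is the infimum of such $\nu$, and is $\infty$ if there are none. For a continuous convex $\varphi:E\to\mathbb R$, we write $\nu(\varphi)$ for the optimal parameter of $\{(x,t):t>\varphi(x)\}$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

The standard iteration bound for path-following methods is proportional to $\sqrt\nu$. In $\mathbb R^n$, both the universal barrier [12, 8] and the entropic barrier [2, 4] give $\nu(\Omega)\le n$. This is attained by the cube and the simplex [12]. The optimal parameter is also known for homogeneous cones [6], and Hildebrand [7] gave a lower bound in terms of cross-ratios, which he applied to the $p$-norm on $\mathbb R^2$. For the open unit ball $B_p^n$ of $\ell_p^n$ with $1<p<\infty$, the best growth in $n$ that we know of comes from rounding by the Dikin ellipsoid. It is a lower bound of order $n^{|1/2-1/p|}$.

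Let $E$ be $\mathbb R^n$ or a Banach space with a Schauder basis. A continuous function $\varphi:E\to\mathbb R$ will be called *separable convex* if $\varphi(x)=\sum_i\psi_i(x_i)$, where the $x_i$ are the coordinates of $x$ and each $\psi_i:\mathbb R\to\mathbb R$ is convex. For $x\in\mathbb R$ and $h>0$, consider the third and second differences
$$\begin{aligned}\Delta\psi(x,h)&=\psi(x+h)-3\psi(x+h/3)+3\psi(x-h/3)-\psi(x-h),\\ S\psi(x,h)&=\psi(x+3h)-2\psi(x)+\psi(x-3h).\end{aligned}$$
Subtracting a supporting line at $x$ shows that $|\Delta\psi|\le S\psi$ for convex $\psi$. Define
$$L(\varphi)=\sup\frac{\big(\sum_{i\in I}|\Delta\psi_i(x_i,h_i)|\big)^3}{\big(\sum_{i\in I}S\psi_i(x_i,h_i)^{3/2}\big)^2},$$
where the supremum is over finite sets $I$ and all $x_i\in\mathbb R$, $h_i>0$, with $0/0=0$. Our main result, Theorem 4.4, is that every separable convex function satisfies
$$\nu(\varphi)\asymp 1+L(\varphi).\tag{1.1}$$
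In particular, its epigraph has a self-concordant barrier exactly when $L(\varphi)<\infty$. We deduce that
$$\nu(B_p^n)\asymp 1+n\,|1-2/p|^3\qquad(1\le p\le\infty,\ n\ge1).\tag{1.2}$$
Thus the universal barrier has the optimal order of growth for every fixed $p\ne2$. We do not obtain a counterpart of (1.1) for functions that are not separable.

The second section collects facts about self-concordance. The third proves the lower bounds from an invariance principle that needs no separability. The fourth constructs matching barriers by renormalizing the entropic barrier, and the last gives (1.2) and some examples in Hilbert space.

Several ideas are borrowed. Lindeberg's replacement method is often applied to smoothed functions (see, for example, [3]); here the smoothing is supplied by an unknown barrier. Laplace transforms were used to build barriers by Güler [5] and by Bubeck and Eldan [2], and self-concordant convex-concave functions are due to Nemirovski [10]. The failure of uniformly $C^2$ approximation on Hilbert space, found by Nemirovskii and Semenov [11] and for norms by Vanderwerff [13], is a qualitative forerunner of our lower bounds.

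## 2. Elementary Facts about Self-Concordance

The first fact lists standard results; see [12, §§2.1, 2.3, 5.1].

**Fact 2.1.** *(a) Let $F$ be a $\nu$-barrier for $\Omega$ and let $z\in\Omega$. Then $F'(z)[z'-z]\le\nu$ for all $z'\in\overline\Omega$, and $z+h\in\Omega$ whenever $F''(z)[h,h]<1$. If $\Omega\ne E$, then $\nu\ge1$.*

*(b) The optimal parameter does not increase on passing to a nonempty affine preimage. In finite dimensions, the same holds for the image of a bounded set under an affine surjection.*

*(c) If $K\subset\mathbb R^n$ is a bounded open convex set containing $0$, with gauge $\mu_K$, then $\nu(K)\le\nu(\mu_K)\le C\nu(K)$.*

The next two facts pass between barriers for the epigraph of $\varphi$ and smoothings of the functions $\lambda\varphi$. Variables written as subscripts denote partial derivatives.

**Fact 2.2.** *Let $\varphi:\mathbb R^n\to\mathbb R$ be convex, let $F$ be a $\nu$-barrier for $\{t>\varphi(x)\}$, and put $G(x,\lambda)=\min_t(F(x,t)+\lambda t)$ for $\lambda>0$. Then:*

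*(a) $G(\cdot,\lambda)$ is self-concordant on $\mathbb R^n$;*

*(b) $0\le G(x,2\lambda)-G(x,\lambda)-\lambda\varphi(x)\le\nu$;*

*(c) $G_x(x,\lambda)[y]\le\lambda(\varphi(x+y)-\varphi(x))+\nu$ for all $x,y$.*

**Proof.** With $d=t-\varphi(x)$, Fact 2.1(a) gives $0\le-F_t\le\nu/d$ and $F_{tt}\ge d^{-2}$. Hence $F_t=-\lambda$ has a unique solution $t(x,\lambda)$. It is of class $C^2$ and satisfies $\varphi(x)<t\le\varphi(x)+\nu/\lambda$. Since $G_x=F_x$ and $G_\lambda=t$, the function $G$ is $C^3$, and integration in $\lambda$ gives (b). Fact 2.1(a) with $z'=(x+y,\varphi(x+y))$ gives (c).

Along the curve $z(s)=(x+sh,t(x+sh,\lambda))$, the vector $\ddot z$ is vertical and $F''[\dot z,\cdot]$ vanishes on vertical vectors. Therefore $G_{xx}[h,h]=F''[\dot z,\dot z]$ and $G_{xxx}[h,h,h]=F'''[\dot z,\dot z,\dot z]$, which proves (a). □

**Fact 2.3.** *Let $\varphi:\mathbb R^n\to\mathbb R$ be convex and let $G$ be $C^3$ on $\mathbb R^n\times(0,\infty)$. Suppose that $G_{xx}\ge0$, that $G_{\lambda\lambda}<0$, and that $\lambda(G_\lambda-\varphi)$ lies between two positive constants. For $v=(h,k)$ put $N=G_{xx}[h,h]-G_{\lambda\lambda}k^2$. Suppose also that, for some $a\ge1$ and all $x,\lambda,v$,*
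$$|G'''[v,v,v]|\le2aN^{3/2},\qquad\big((G_x-\lambda G_{x\lambda})[h]-\lambda G_{\lambda\lambda}k\big)^2\le\nu N.$$
*Then $F(x,t)=\sup_{\lambda>0}(G(x,\lambda)-\lambda t)$ is finite exactly on $\{t>\varphi(x)\}$, and $a^2F$ is an $a^2\nu$-barrier for this set.*

**Proof.** The bounds on $G_\lambda-\varphi$ show that $F=\infty$ when $t\le\varphi(x)$. They also show that otherwise the supremum is attained at the unique solution $\lambda(x,t)$ of $G_\lambda=t$. The function $F$ is convex and lower semicontinuous, so it tends to $\infty$ at the boundary. It is $C^3$ because $F'=(G_x,-\lambda)$.

Differentiate along a line with direction $(h,r)$, and put $k=\dot\lambda$. Then $r=G_{x\lambda}[h]+G_{\lambda\lambda}k$, whence
$$\dot F=(G_x-\lambda G_{x\lambda})[h]-\lambda G_{\lambda\lambda}k,\qquad\ddot F=N.$$
Since $r$ is constant,
$$-G_{\lambda\lambda}\dot k=G_{xx\lambda}[h,h]+2G_{x\lambda\lambda}[h]k+G_{\lambda\lambda\lambda}k^2.$$
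Substituting this in $\dot N$ gives $\dot N=G'''[v,v,v]$, and the assertion follows. □

We will also need a one dimensional estimate. Put $\omega(s)=\min(|s|,|s|^{3/2})$. Two probability measures on $[-1,1]$ will be called *$\kappa$-matched* if they have the same mean and variance and each is at most $\kappa$ times the other.

**Fact 2.4.** *Let $g$ be self-concordant on $\mathbb R$, let $\mu_0,\mu_1$ be $\kappa$-matched, and let $\mu$ be a convex combination of them. Then*
$$\Big|\int g\,d\mu_1-\int g\,d\mu_0\Big|\le C\kappa\int\omega(g')\,d\mu.$$

**Proof.** Denote the left side by $J$. We may assume that $g$ is not affine. Then $(g'')^{-1/2}$ is finite and $1$-Lipschitz; let $b$ be its minimum on $[-1,1]$. Let $U,U'$ be independent with law $\mu$ and mean $\bar u$, and put $V=|g'(U)-g'(U')|$. Then $|U-U'|\le(b+2)^2V$. Note also that $\mu_0,\mu_1\le\kappa\mu$.

If $b\ge2$, then $V\le1$, and $|g'''|\le2b^{-3}$ on $[-1,1]$. The second order Taylor polynomial of $g$ at $\bar u$ contributes nothing to $J$, so
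$$J\le C\kappa b^{-3}\,\mathbb E|U-\bar u|^3\le C\kappa b^{-3}\,\mathbb E|U-U'|^{3/2}\le C\kappa\,\mathbb E\,\omega(V).$$

If $b<2$, then $|U-U'|\le C\min(1,\sqrt V)$. Subtracting the tangent at $\bar u$ makes $g$ nonnegative, and so
$$J\le\kappa\big(\mathbb Eg(U)-g(\bar u)\big)\le\kappa\,\mathbb E\big[g'(U)(U-\bar u)\big]=\tfrac\kappa2\,\mathbb E\big[V|U-U'|\big]\le C\kappa\,\mathbb E\,\omega(V).$$

Finally, $\omega(V)\le3\omega(g'(U))+3\omega(g'(U'))$. □

## 3. Lower Bounds from an Invariance Principle

The next theorem says that if $\nu(\varphi)$ is small, then $\varphi$ can hardly distinguish product measures with matched marginals.

**Theorem 3.1.** *Let $\varphi:\mathbb R^n\to\mathbb R$ be convex with $\nu(\varphi)\le\nu$. Let $X$ and $Y$ be random vectors in $[-1,1]^n$, each with independent coordinates, such that the laws of $X_i$ and $Y_i$ are $\kappa$-matched for every $i$. Then*
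$$|\mathbb E\varphi(X)-\mathbb E\varphi(Y)|\le C\kappa\,\max\big\{\varphi(x+y)-\varphi(x):\ x,y\in[-1,1]^n,\ \|y\|_3^3\le\nu\big\}.\tag{3.1}$$

**Proof.** Let $m$ be the maximum in (3.1). It is continuous in $\nu$, so we may assume that a $\nu$-barrier exists. Take $G$ from Fact 2.2 and fix $\lambda>0$ with $\lambda m\le\nu$. Let $f$ be either $G(\cdot,\lambda)$ or $G(\cdot,2\lambda)$. We claim that
$$W(x):=\sum_i\omega(\partial_if(x))\le6\nu\quad\text{for all }x\in[-1,1]^n.\tag{3.2}$$
Indeed, let $\xi=f'(x)$ and $y_i=\operatorname{sgn}(\xi_i)\min(1,|\xi_i|^{1/2})$. Then $\langle\xi,y\rangle=W$ and $\|y\|_3^3\le W$. If $W>\nu$, the vector $(\nu/W)^{1/3}y$ is admissible in the definition of $m$. Fact 2.2(c) then gives $\nu^{1/3}W^{2/3}\le2\lambda m+\nu\le3\nu$, which proves (3.2).

For $0\le s\le1$, let $X^s$ have independent coordinates with laws $(1-s)\operatorname{law}(X_i)+s\operatorname{law}(Y_i)$. The derivative of $\mathbb Ef(X^s)$ is a sum of $n$ terms. In the $i$th, the $i$th coordinate is integrated against $\operatorname{law}(Y_i)-\operatorname{law}(X_i)$. Applying Fact 2.4 in that coordinate, with the others fixed, gives
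$$\Big|\frac d{ds}\mathbb Ef(X^s)\Big|\le C\kappa\,\mathbb EW(X^s)\le C\kappa\nu.$$
Integrate in $s$ for both choices of $f$ and use Fact 2.2(b). This yields $\lambda|\mathbb E\varphi(X)-\mathbb E\varphi(Y)|\le C\kappa\nu$. Now take $\lambda=\nu/m$, or let $\lambda\to\infty$ if $m=0$. □

**Corollary 3.2.** *Suppose the separable convex function $\varphi$ on $\mathbb R^n$ is a locally uniform limit of convex functions $\varphi_k:\mathbb R^n\to\mathbb R$ with $\nu(\varphi_k)\le\nu$. Then $L(\varphi)\le C\nu$.*

**Proof.** Inequality (3.1) passes to locally uniform limits. Its hypothesis is preserved by restrictions, affine changes of variable and addition of affine functions. So, given $I$ and $(x_i,h_i)_{i\in I}$, we may discard the other coordinates and assume that
$$x_i=0,\qquad h_i=1,\qquad\Delta_i:=\Delta\psi_i(0,1)\ge0,\qquad\psi_i\ge\psi_i(0)=0.$$
Put $S_i=S\psi_i(0,1)$. Then $0\le\psi_i\le S_i$ on $[-3,3]$, so $\psi_i$ is $S_i$-Lipschitz on $[-2,2]$.

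Let the $X_i$ take the values $-1,-\frac13,\frac13,1$ with probabilities $\frac1{12},\frac6{12},\frac3{12},\frac2{12}$, and let $Y=-X$. The laws are $2$-matched, and $\mathbb E\psi_i(X_i)-\mathbb E\psi_i(Y_i)=\Delta_i/12$. By (3.1) and Hölder's inequality,
$$\sum\Delta_i\le C\nu^{1/3}\Big(\sum S_i^{3/2}\Big)^{2/3}.\qquad\square$$

Theorem 3.1 also applies to sets that only roughly resemble $B_p^n$.

**Corollary 3.3.** *Let $1\le p<\infty$, $p\ne2$, and $D\ge1$. There is $\gamma=\gamma(p,D)>0$ such that the following hold for every convex set $K$ with $B_p^n\subset K\subset D\overline{B_p^n}$.*

*(a) $\nu(\operatorname{int}K)\ge\gamma n$.*

*(b) If $K$ is an affine image of an affine section of the cone of positive semidefinite $k\times k$ matrices, then $k\ge\gamma n$.*

**Proof.** (a) Consider the law giving mass $\delta/2$ to each of $\pm1$ and the rest to $0$, and the uniform law on $\{\pm\sqrt\delta\}$. They have the same mean and variance, while their $p$th absolute moments are $\delta$ and $\delta^{p/2}$. Choose $\delta$ small, and then mix a little of each law into the other. This gives $\kappa$-matched laws whose $L_p$ norms $a,b$ satisfy $a>Db$, where $a,b,\kappa$ depend only on $p$ and $D$.

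For the corresponding vectors $X,Y$, the law of large numbers gives
$$\mathbb E\mu_K(X)-\mathbb E\mu_K(Y)\ge D^{-1}\mathbb E\|X\|_p-\mathbb E\|Y\|_p=(a/D-b+o(1))\,n^{1/p}.$$
Since $\mu_K\le\|\cdot\|_p$, the maximum in (3.1) is at most $n^{1/p}(\nu/n)^{1/\max(p,3)}$, where $\nu=\nu(\mu_K)$. Fact 2.1(c) now proves (a) for large $n$. For the remaining $n$, use $\nu(\operatorname{int}K)\ge1$.

(b) Impose a bound on the trace, so large that the image still contains $\frac12B_p^n$. The relative interior of the truncated section is bounded. It has a $(k+1)$-barrier, obtained from $-\log\det$ on the smallest face of the cone containing it, with one more logarithm for the trace. Apply Fact 2.1(b) and part (a) with $2D$, and decrease $\gamma$. □

## 4. Barriers for Separable Convex Functions

We first show that small third differences force a convex function to be nearly quadratic on long intervals.

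**Lemma 4.1.** *There is an absolute constant $\tau_0>0$ with the following property. Suppose $\psi:\mathbb R\to\mathbb R$ is convex and not affine, $0<\tau\le\tau_0$, and*
$$|\Delta\psi(x,h)|\le\tau\big(1+S\psi(x,h)^{3/2}\big)\quad\text{for all }x,h.\tag{4.1}$$
*Then for each $x$ there are $s>0$ and an affine function $\ell$ such that*
$$|\psi(x+sy)-\ell(y)-y^2/2|\le C\tau(1+|y|)^3\quad\text{for }|y|\le c/\tau.$$

**Proof.** The function $h\mapsto S\psi(z,h)$ is convex, unbounded and zero at $0$. So $S\psi(z,r(z))=1$ defines a positive continuous function $r$. Put $\eta=C_0\tau$, with $C_0$ to be chosen, and let $z$ minimize $r(z)+\eta|z-x|$. After an affine change of variable, $z=0$ and $r(0)=1$.

Minimality gives $r(y)\ge1-\eta|y|$. Hence (4.1) implies $|\Delta\psi(y,h)|\le2\tau$ for $|y|\le1/(2\eta)$ and $h\le1/2$.

Whitney's theorem [14] states that the uniform distance of a continuous function on a compact interval from the quadratic polynomials is at most $C$ times its largest third difference there. Apply it to unit intervals, consecutive ones overlapping in length at least $1/2$. Two consecutive quadratics differ by at most $C\tau(1+d)^2$ at distance $d$ from the overlap. Adding these differences, we find a quadratic $q$ with
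$$|\psi(y)-q(y)|\le C_1\tau(1+|y|)^3\quad\text{for }|y|\le1/(2\eta),$$
where $C_1$ does not depend on $C_0$.

Once $1/(2\eta)\ge7$, it follows that $9q''=1+O(\tau)$ and that $S\psi(\pm1,h)=h^2+O(\tau)$ for $h\le2$. Thus $r(\pm1)\le1+C_2\tau$ for small $\tau$, with $C_2$ independent of $C_0$. Take $C_0=C_2+1$, and then take $\tau_0$ small.

If $|x|\ge1$, the point $\operatorname{sgn}x$ would give a smaller value of $r(z)+\eta|z-x|$ than $0$ does. Hence $|x|<1$, and the lemma follows with $s=(q'')^{-1/2}$. □

Now let $\psi:\mathbb R\to\mathbb R$ be convex and not affine. For $\beta>0$ put
$$Z(\theta,\beta)=\int_{\mathbb R}e^{\theta y-\beta\psi(y)}\,dy,\qquad\Gamma(x,\beta)=\max_\theta\big(\theta x-\log Z(\theta,\beta)\big)-\tfrac12\log\beta,\qquad H=\Gamma-\beta\Gamma_\beta.$$
The integral is finite exactly when $\psi'(-\infty)<\theta/\beta<\psi'(+\infty)$. As $\theta$ runs through this range, the mean of the density $e^{\theta y-\beta\psi(y)}/Z$ increases from $-\infty$ to $\infty$. The maximum is attained when this mean is $x$. Consequently $\Gamma$ is $C^\infty$ and $\Gamma_{xx}=\sigma^{-2}$, where $\sigma(x,\beta)^2$ is the variance of that density.

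In this notation, the entropic barrier for the epigraph of $\sum_{i\le n}\psi_i(x_i)$ is
$$\sup_{\beta>0}\Big(\sum_i\Gamma_i(x_i,\beta)+\big(1+\tfrac n2\big)\log\beta-\beta t\Big).$$
We will replace $1+n/2$ by a constant of order $1+L(\varphi)$, and give each coordinate its own varying temperature.

**Lemma 4.2.** *(a) $\sigma(x,\beta)$ is nonincreasing in $\beta$.*

*(b) At every $(x,\beta)$, the quantities*
$$\sigma^j\partial_x^jH\ \ (j=1,2,3),\quad\sigma^3\Gamma_{xxx},\quad\sigma\beta^2\Gamma_{x\beta\beta},\quad\beta(\Gamma_\beta-\psi(x)),\quad\beta^2\Gamma_{\beta\beta},\quad\beta^3\Gamma_{\beta\beta\beta}\tag{4.2}$$
*are at most $C$ in absolute value. They are at most $C\tau$ in absolute value if $\beta\psi$ satisfies (4.1).*

**Proof.** (a) Let $f_1,f_2$ be the densities with mean $x$ for $\beta_1<\beta_2$. Since $\log(f_2/f_1)$ is concave, $\{f_2\ge f_1\}$ is an interval. If it is unbounded, equality of the means forces $f_1=f_2$. If it is $[a,b]$, then $\int(y-a)(y-b)(f_2-f_1)\,dy\le0$, and this integral is the difference of the variances.

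(b) Adding an affine function $\ell$ to $\psi$ adds $\beta\ell(x)$ to $\Gamma$, and leaves (4.2) unchanged. So do affine changes of the variable, and multiplying $\psi$ by a positive number while dividing $\beta$ by it. We may thus take $(x,\beta)=(0,1)$. By implicit differentiation, the derivatives of $\Gamma$ of orders $1$ to $4$ are then polynomials in the maximizing $\theta$, in the derivatives of $\log Z$ of orders $1$ to $4$, and in $1/\partial_\theta^2\log Z$.

For the first bound, normalize so that $e^{-\psi}$ is a probability density with mean $0$ and variance $1$. Such a density is at most $1$, and is at least $1/8$ at the origin [9, §5]. By convexity it follows that $\psi(y)\ge c|y|-C$. Hence the integrals $\int y^j\psi^le^{-\psi}dy$ with $j+l\le4$ are bounded. Also $\theta=0$ and $Z=\partial^2_\theta\log Z=1$, so (4.2) is bounded.

For the second bound we may assume that $\tau$ is small. Normalize by Lemma 4.1, so that
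$$|\psi(y)-y^2/2|\le C\tau(1+|y|)^3\quad\text{for }|y|\le c/\tau.$$
Convexity then gives $\psi(y)\ge|y|-1$ for all $y$. For $l\le4$, the function $u^le^{-u}$ and its derivative are $O(e^{-u/2})$ on $[-1,\infty)$. Split the integrals at $|y|=c/\tau$. We see that, for $|\theta|\le1/4$ and $\beta=1$, the function $Z$ and its derivatives of order at most $4$ are within $C\tau$ of those for $y^2/2$.

In particular the maximizing $\theta$ is $O(\tau)$, and the quantities (4.2) are within $C\tau$ of their values for $y^2/2$. For that function $\Gamma=\beta x^2/2-\frac12\log2\pi$, and they all vanish. □

For a convex $\psi:\mathbb R\to\mathbb R$ and a number $0<\alpha\le1$, define
$$\rho(\lambda)=\sup_{x,h}\big(\lambda|\Delta\psi(x,h)|-(\lambda S\psi(x,h))^{3/2}\big),\qquad w(\lambda)=2\int_{\mathbb R}\frac{\rho(\lambda e^s)}{\cosh\alpha s}\,ds.$$
We have $0\le\rho\le1$. Since $\rho(\lambda)/\lambda$ is nonincreasing, integration over $s<0$ shows that $w\ge\rho$. Moreover $w$ is smooth, with $\lambda|w'|\le\alpha w$ and $\lambda^2|w''|\le C\alpha w$.

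**Lemma 4.3.** *There is an absolute constant $\alpha$ for which the following holds. For every convex $\psi:\mathbb R\to\mathbb R$ there is a $C^3$ function $g$ on $\mathbb R\times(0,\infty)$ with $g_{xx}\ge0$ and*
$$\begin{gathered}|g_{xxx}|\le Cg_{xx}^{3/2},\qquad\lambda|g_{xx\lambda}|\le Cg_{xx},\\ \lambda^2|g_{x\lambda\lambda}|+|g_x-\lambda g_{x\lambda}|\le C(w\,g_{xx})^{1/2},\\ \lambda|g_\lambda-\psi|+\lambda^2|g_{\lambda\lambda}|+\lambda^3|g_{\lambda\lambda\lambda}|\le Cw.\end{gathered}\tag{4.3}$$

**Proof.** If $\rho\equiv0$, then $\Delta\psi\equiv0$, so $\psi$ is a polynomial of degree at most $2$ and $g=\lambda\psi$ works. Otherwise $w>0$ and $\psi$ is not affine. The constants below do not depend on $\alpha$.

*The temperature.* Fix an absolute constant $\tau_1\le1$ such that the bound $C\tau$ in Lemma 4.2(b) is at most $1/4$ for $\tau\le\tau_1$. Fix a smooth nondecreasing function $\chi$ on $(0,\infty)$ that equals $u^{2/3}$ near $0$, is at least $u^{2/3}$ on $(0,\tau_1^3]$, and equals $\tau_1^2$ on $[\tau_1^3,\infty)$. Put
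$$T(\lambda)=\chi(w(\lambda)),\qquad\beta(\lambda)=\lambda/T(\lambda).$$
Then $T\le\tau_1^2$, $T^{3/2}\le Cw$ and $\lambda|T'|+\lambda^2|T''|\le C\alpha T$. Therefore $\lambda\beta'/\beta=1+O(\alpha)$ and $\lambda^2|\beta''|\le C\beta$. We take $\alpha$ small enough that $\beta$ is increasing. From now on, $\Gamma$, $H$, $\sigma$ and their partial derivatives are evaluated at $(x,\beta(\lambda))$.

Call $\lambda$ *regular* if $w(\lambda)<\tau_1^3$. In this case $\rho\le w\le T^{3/2}$, and dividing $\lambda|\Delta\psi|\le\rho+(\lambda S\psi)^{3/2}$ by $T$ shows that $\beta\psi$ satisfies (4.1) with $\tau=\sqrt T$. If $\lambda$ is not regular, then $T=\tau_1^2$ and $T'=0$. In both cases,
$$\text{the quantities (4.2) are }O(\sqrt T).\tag{4.4}$$

*The correction term.* For $j=1,2,3$ let $Q_j=T^{3/2}\sigma^{-j}$. Since $\beta\sigma^2\Gamma_{xx\beta}=1-\sigma^2H_{xx}$, at a regular $\lambda$ we have
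$$\lambda\,\partial_\lambda\log Q_j=\frac32\frac{\lambda T'}T+\frac j2(1-\sigma^2H_{xx})\frac{\lambda\beta'}\beta\ge\frac14,$$
provided $\alpha$ is small. At any other $\lambda$ we have $T'=0$, and $\partial_\lambda Q_j\ge0$ by Lemma 4.2(a). Consequently, for all $\lambda$,
$$|T'\,\partial_x^jH|\le C|T'|\sqrt T\,\sigma^{-j}\le C\alpha\,\partial_\lambda Q_j.\tag{4.5}$$
Define
$$R(x,\lambda)=\int_0^\lambda T'(u)\big(H(x,\beta(u))-H(0,\beta(u))\big)\,du+\int_1^\lambda T'(u)H(0,\beta(u))\,du.$$
The first integral converges by (4.5) with $j=1$.

The bound on $\sigma^3\Gamma_{xxx}$ shows that $\sigma$ is $C$-Lipschitz in $x$. By Lemma 4.2(a), therefore, $\sigma(x',\beta(u))\ge\frac12\sigma(x,\beta(u))$ for all $u\le\lambda$ and all $x'$ in a fixed neighborhood of $x$. Thus (4.5) provides integrable majorants for three differentiations in $x$. It follows that $R$ is $C^3$ and
$$|\partial_x^jR|\le C\alpha T^{3/2}\sigma^{-j}\qquad(j=1,2,3).\tag{4.6}$$

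*The estimates.* Set $g=T\Gamma-R$. The derivative of $T\,\Gamma(x,\lambda/T)$ in $\lambda$ is $\Gamma_\beta+T'H$, so
$$g_\lambda=\Gamma_\beta,\qquad g-\lambda g_\lambda=TH-R.$$
Fix $\alpha$ so small that (4.6) also gives $g_{xx}\ge T/(2\sigma^2)$. By (4.4), (4.6) and the bounds on $\beta'$ and $\beta''$,
$$\begin{gathered}|g_{xxx}|\le CT^{3/2}\sigma^{-3},\qquad\lambda|g_{xx\lambda}|=T|\sigma^{-2}-H_{xx}|\le CT\sigma^{-2},\\ \lambda^2|g_{x\lambda\lambda}|+|g_x-\lambda g_{x\lambda}|\le CT^{3/2}\sigma^{-1},\\ \lambda|g_\lambda-\psi|+\lambda^2|g_{\lambda\lambda}|+\lambda^3|g_{\lambda\lambda\lambda}|\le CT^{3/2}.\end{gathered}$$
Since $T\le1$ and $T^{3/2}\le Cw$, these imply (4.3). □

We can now prove the main result.

**Theorem 4.4.** *Let $E$ be $\mathbb R^n$ or a Banach space with a Schauder basis. Let $\varphi(x)=\sum_i\psi_i(x_i)$ be finite and continuous on $E$, with each $\psi_i:\mathbb R\to\mathbb R$ convex. Then*
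$$c\,(1+L(\varphi))\le\nu(\varphi)\le C\,(1+L(\varphi)).$$
*In particular, $\{t>\varphi(x)\}$ has a $\nu$-barrier for some $\nu$ if and only if $L(\varphi)<\infty$.*

**Proof.** The lower bound follows from Fact 2.1 and Corollary 3.2, applied to finitely many coordinates at a time.

For the upper bound, suppose $L=L(\varphi)<\infty$. We may assume $\psi_i(0)=0$ for all $i$. Let $\rho_i,w_i,g_i$ correspond to $\psi_i$ as above. Since $L^{1/3}u^{2/3}-u\le L$ for $u\ge0$, the definition of $L$ gives $\sum_i\rho_i(\lambda)\le L$ for all $\lambda$. Hence $\sum_iw_i(\lambda)\le CL$. Put
$$G(x,\lambda)=A\log\lambda+\sum_i\big(g_i(x_i,\lambda)-g_i(0,1)\big),\qquad F(x,t)=\sup_{\lambda>0}\big(G(x,\lambda)-\lambda t\big),$$
where $A$ is a sufficiently large absolute multiple of $1+L$.

Suppose first that $E=\mathbb R^n$. By (4.3), both $\lambda(G_\lambda-\varphi)$ and $-\lambda^2G_{\lambda\lambda}$ lie in $[A/2,2A]$, and $\lambda^3|G_{\lambda\lambda\lambda}|\le3A$. For $v=(h,k)$ put
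$$a=\Big(\sum_i(g_i)_{xx}h_i^2\Big)^{1/2},\qquad b=\sqrt A\,|k|/\lambda.$$
The form $N$ of Fact 2.3 satisfies $N\ge(a^2+b^2)/2$. By (4.3) and the Cauchy–Schwarz inequality,
$$\begin{gathered}|G'''[v,v,v]|\le C(a^3+a^2b+ab^2+b^3),\\ \big|(G_x-\lambda G_{x\lambda})[h]-\lambda G_{\lambda\lambda}k\big|\le C\sqrt A\,(a+b).\end{gathered}$$
By Fact 2.3, an absolute multiple of $F$ is a $CA$-barrier.

Now let $E$ be infinite dimensional, with basis projections $P_n$. Let $G^n$ be the partial sums of $G$, all with the same $A$. The finite dimensional case and Fact 2.1(a), used at $t=G^n_\lambda(x,\lambda)$, give
$$G^n_x(x,\lambda)[y]\le\lambda\big(\varphi(P_nx+P_ny)-\varphi(P_nx)\big)+CA.$$
If $B\subset E$ is compact, then $\bigcup_nP_nB$ is relatively compact, so $\varphi$ is bounded on a uniform neighborhood of it. Thus $\|G^n_x\|$ is bounded on a uniform neighborhood of $B$, uniformly in $n$ and locally uniformly in $\lambda$.

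The same then holds for $\|G^n_{xx}\|$ on $B$. Indeed, a convex function $f$ on $\mathbb R$ with $|f'''|\le C(f'')^{3/2}$ and $f''(0)=d^{-2}$ satisfies
$$f'(\delta)-f'(0)\ge\frac{\delta}{d(d+C\delta)}.$$

Apply these two bounds to the vectors $P_nh-P_mh$. It follows that $\sum(g_i)_xh_i$ and $\sum(g_i)_{xx}h_i^2$ converge uniformly for $(x,h,\lambda)$ in compact sets. So do $\sum\psi_i(x_i)$ and, because $\lambda|w_i'|\le w_i$, the series $\sum w_i$. By (4.3), all directional derivatives of $G^n$ of orders $1$ to $3$ converge in the same way.

Since $G^n(0,1)=0$, the function $G$ is well defined, continuous in $x$, and $C^3$ on $V\times(0,\infty)$ for each finite dimensional subspace $V$. It satisfies the estimates above, so Fact 2.3 applies on every such $V$. Finally, $F$ is convex and lower semicontinuous on $E\times\mathbb R$, and is finite exactly on the open set $\{t>\varphi(x)\}$. It is therefore continuous there and tends to $\infty$ at the boundary. □

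## 5. The $p$-Norms and Other Examples

For a convex $\psi:\mathbb R\to\mathbb R$, put
$$\varepsilon(\psi)=\sup_{x,h}\frac{|\Delta\psi(x,h)|}{S\psi(x,h)}\in[0,1].$$
This number vanishes exactly when $\psi$ is a polynomial of degree at most $2$.

**Corollary 5.1.** *Let $\varphi=\sum_i\psi_i(x_i)$ be as in Theorem 4.4.*

*(a) If all the $\psi_i$ equal $\psi$, then $\nu(\varphi)\asymp1+n\,\varepsilon(\psi)^3$ on $\mathbb R^n$. In infinite dimensions, $\nu(\varphi)<\infty$ if and only if $\psi$ is a polynomial of degree at most $2$.*

*(b) Suppose all the $\psi_i$ are positive away from $0$ and positively homogeneous of the same degree $p\ge1$. Then $K=\{\varphi<1\}$ satisfies $\nu(K)\asymp1+\sum_i\varepsilon(\psi_i)^3$, with constants independent of $p$.*

**Proof.** Hölder's inequality gives $L(\varphi)\le\sum\varepsilon(\psi_i)^3$. In case (a), equality follows by using the same pair $(x,h)$ in all coordinates. Theorem 4.4 then proves (a).

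In case (b), discard the indices with $\varepsilon(\psi_i)=0$. For the others, choose pairs $(x_i,h_i)$ whose ratios $\varepsilon_i=|\Delta\psi_i|/S\psi_i$ are close to $\varepsilon(\psi_i)$, and dilate them so that $S\psi_i=\varepsilon_i^2$. Then $|\Delta\psi_i|=(S\psi_i)^{3/2}=\varepsilon_i^3$, so again $L(\varphi)=\sum\varepsilon(\psi_i)^3$. Since $K$ is a section of the epigraph, the upper bound follows.

For the lower bound, restrict to the first $n$ coordinates. The gauge of $K$ is $\varphi^{1/p}$, and $\nu(\varphi^{1/p})\le C\nu(K)$ there by Fact 2.1. Fixing $x_1$ so that $\psi_1(x_1)=s^p$, we obtain convex functions
$$ps^{p-1}\Big(\Big(s^p+\sum_{i=2}^n\psi_i(x_i)\Big)^{1/p}-s\Big)$$
with optimal parameter at most $C\nu(K)$. As $s\to\infty$, they converge locally uniformly to $\sum_{i=2}^n\psi_i(x_i)$. Corollary 3.2 gives $\sum_{i=2}^n\varepsilon(\psi_i)^3\le C\nu(K)$. It remains to note that $\varepsilon(\psi_1)\le1\le\nu(K)$. □

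**Corollary 5.2.** *For all $n\ge1$ and $1\le p\le\infty$, the optimal parameters of $B_p^n$ and of the cone $\{(x,t):t>\|x\|_p\}$ lie between absolute multiples of $1+n|1-2/p|^3$.*

**Proof.** By Fact 2.1(c) it suffices to treat the ball. The cube has optimal parameter $n$ [12, §2.3]. For $p<\infty$ and $\psi(t)=|t|^p$, we must check that $\varepsilon(\psi)\asymp|1-2/p|$. By homogeneity and symmetry, we may take $h=1$ and $x\ge0$.

For $p=1$, note that $\Delta\psi(\frac13,1)\ne0$. For $p>1$ and $x>3$, the mean value theorem gives points $y,z\in[x-3,x+3]$ with
$$\frac{|\Delta\psi(x,1)|}{S\psi(x,1)}=\frac8{243}\,\frac{|p-2|\,y^{p-3}}{z^{p-2}}.\tag{5.1}$$
The choice $x=p+3$ gives the lower bound.

Since $\varepsilon(\psi)\le1$, the upper bound needs proof only for $3/2\le p\le3$. For $x>6$ it follows from (5.1). For $x\le6$ we have $S\psi(x,1)\ge c$, while $\Delta\psi(x,1)$ is uniformly Lipschitz in $p$ and vanishes at $p=2$. □

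The last example shows that a body in Hilbert space may be as round as one pleases and still have no self-concordant barrier.

**Example 5.3.** Let $|a_i|\le\delta\le1/2$, and let $\varphi(x)=\sum_i(x_i^2+a_ix_i|x_i|)$ on $\ell_2$. Then $\varphi-(1-\delta)\|\cdot\|^2$ and $(1+\delta)\|\cdot\|^2-\varphi$ are convex, and $-\log(1-\varphi)$ is a Fréchet-Legendre barrier for $K=\{\varphi<1\}$ in the sense of [1]. However,
$$\nu(K)\asymp1+\sum_i|a_i|^3.$$
So $K$ has a $\nu$-barrier for some $\nu$ if and only if $(a_i)\in\ell_3$.

**Proof.** The functions $\psi_i(t)=t^2+a_it|t|$ are $C^1$, with $|\psi_i''-2|\le2\delta$ away from $0$. This gives the first assertions, and shows that $S\psi_i(x,h)\asymp h^2$. Also, $\sup_x|\Delta\psi_i(x,h)|$ is a fixed positive multiple of $|a_i|h^2$. Hence $\varepsilon(\psi_i)\asymp|a_i|$, and Corollary 5.1(b) applies. □

For separable functions, the obstruction in Theorem 3.1 is thus the only one. We do not know whether this is so in general.

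**Question 5.4.** Let $\varphi$ be a continuous convex function on a Hilbert space $E$. Suppose there is $\nu$ such that $\varphi\circ A+\ell$ satisfies (3.1) for every $n$, every affine map $A:\mathbb R^n\to E$, every affine function $\ell$, and all $\kappa,X,Y$ as in Theorem 3.1. Must $\nu(\varphi)$ be finite?
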